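# On Sharp Predictor Tail Conditions for Consistency of Bayesian Mixtures of Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge and Jiang (2006) proved that Bayesian inference with mixtures of logistic regression experts is consistent when the predictor $X\in\mathbb R^s$ is uniform on a cube. This paper asks how far that assumption can be relaxed. We keep their priors: independent normal parameters, and a number of experts $K$ that either grows slowly with the sample size or has a thin-tailed prior. Consistency holds for every regression function if $tP(\ln|X|>t)\to0$. For $s\ge2$, no weaker upper bound on the tail suffices. With a slightly heavier tail, we construct a correctly specified problem with Bayes error below $\epsilon$ on which each of these priors gives a classifier with asymptotic error at least $1/2-\epsilon$. For $s=1$, consistency holds for all distributions if the prior excludes $K\le2$. Otherwise it holds for all regression functions if and only if $t\min\{P(X>e^t),P(X<-e^t)\}\to0$.

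## 1 Introduction

A mixture of experts (Jacobs, Jordan, Nowlan and Hinton 1991) averages simple regression models with weights, called gates, that depend on the predictor. For a binary response $Y$ and a predictor $X\in\mathbb R^s$, mixtures of logistic regressions can approximate any smooth relation on a cube (Jiang and Tanner 1999). Ge and Jiang (2006) put independent normal priors on the parameters and proved consistency of the posterior, of the estimated regression function and of the plug-in classifier. They gave one theorem for a nonstochastic number of experts $K$ and one for a random $K$. Both assume that $X$ is uniform on $[0,1]^s$, and the authors remark that a positive density on a compact set would also do.

Later work has supplied convergence rates. Bariletto, Nguyen, Ho and Rinaldo (2026) treat softmax-gated mixtures, again with a uniform predictor on a cube. Norets and Pati (2017) allow unbounded predictors, in a model whose experts are normal densities without regression slopes. In pattern recognition, however, the usual standard is *universal* consistency, with no assumption on the distribution (Stone 1977; Devroye, Györfi and Lugosi 1996). *For which distributions of the predictor do the two theorems of Ge and Jiang remain true?*

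Section 2 sets up the problem. In Section 3 we show that both theorems hold for every regression function when $tP(\ln|X|>t)\to0$. For $s\ge2$ we then show that both fail under any weaker tail bound, even when the true relation is a finite mixture. For $s=1$ the two theorems behave differently. The one for nonstochastic $K$ holds universally. The one for random $K$ can fail because the posterior collapses onto one or two experts, and we identify exactly the predictor distributions for which it does.

Earlier examples of inconsistency in Bayesian binary regression arise from overfitting under a long-tailed prior on the model size (Diaconis and Freedman 1993; compare Coram and Lalley 2006), or from misspecification (Grünwald and Langford 2007). Ours involve neither. The closest precedents concern outlying predictors. Croux, Flandre and Haesbroeck (2002) showed that these drive the maximum likelihood slope of a single logistic regression to zero, and Pia and Vanhatalo (2026) found a similar effect in Bayesian mixed Poisson regression. A mixture can assign such points to constant experts, and with nonstochastic $K$ its posterior *mode* is in fact universally consistent (Remark 2). The failure found here comes from integrating over the prior.

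We retain the truncation of the parameter space that Ge and Jiang took from Lee (2000); see also Barron, Schervish and Wasserman (1999). Their other main tool, the Kullback–Leibler condition of Schwartz (1965), already fails for a Cauchy predictor. We replace it by direct bounds on the marginal likelihood.

The mechanism is as follows. If both labels are observed at a great distance $R$, some linear form in the slopes must be of order $1/R$. This costs a factor $1/R$ of prior probability, an Occam factor of the kind discussed by Bartlett (1957) and MacKay (1992). When $\ln R$ reaches the sample size, saving one such factor outweighs the fit to all the other data. The posterior saves it by using the same slope vector to explain remote points on opposite sides of the sample. Since the gates have linear logits, this restricts the mixture everywhere in between.

## 2 Notation and Definitions

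### 2.1 Models

Let $Q$ be the law of $X$ and let $\mu_0(x)=P(Y=1|X=x)$. Both are arbitrary unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2(Q)$ norm and $e_h$ for the coordinate vectors. For $\mu:\mathbb R^s\to[0,1]$, put $f_\mu(y|x)=\mu(x)^y\{1-\mu(x)\}^{1-y}$. Expectations such as $E\ln f_\mu$ are taken at $(Y|X)$ under the true law. Let $H=-E\ln f_{\mu_0}\in[0,\ln2]$.

With $\psi(t)=1/(1+e^{-t})$, a mixture of $k$ experts is
$$
\mu_\theta(x)=\sum_{j=1}^kg_j(x)\,\psi(\alpha_j+\beta_j^Tx),\qquad g_j(x)=\frac{e^{u_j+v_j^Tx}}{\sum_{j'}e^{u_{j'}+v_{j'}^Tx}},
$$
where $u_1=0$ and $v_1=0$. The vector $\theta$ collects the $(s+1)(2k-1)$ free parameters, and $f_\theta=f_{\mu_\theta}$.

Let $\mathcal M$ be the set of finite mixtures with all $\beta_j=0$. Its members are bounded away from 0 and 1, and their log-odds have bounded derivatives of every order.

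Let $\mathcal V$ be the set of Borel functions $\mathbb R^s\to[0,1]$ with total variation at most 3 on every line parallel to $e_1$. We use three facts about it.

* Averages of members of $\mathcal V$ belong to $\mathcal V$.
* $\mu_\theta\in\mathcal V$ if $k\le2$, since the gate and the two experts each contribute variation at most 1. Also $\mu_\theta\in\mathcal V$ if all $v_{j1}=0$, since the gates are then constant on each such line.
* On five successive disjoint intervals of such a line, a member of $\mathcal V$ differs from the *alternating pattern* $0,1,0,1,0$ by more than $1/10$ throughout at least one interval. Otherwise its variation would be at least $3.2$.

### 2.2 Bayesian inference

The data $D_n=(X_i,Y_i)_{i\le n}$ are iid. Given $K=k$, the components of $\theta$ have independent $N(0,\sigma^2)$ priors, with $\sigma$ fixed. Throughout, $K$ obeys one of the two specifications of Ge and Jiang.

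**(K1)** $K=k_n\to\infty$, and $k_n\le n^a$ for large $n$, where $0<a<1$.

**(K2)** $K$ has a fixed prior $\lambda$ with $\lambda(k)>0$ for all large $k$. There is $q>1$ such that, for every $r>0$, $P(K\ge k)\le\exp(-rk^q)$ for all large $k$. In this case put $a=1/q$.

Denote the joint prior by $\pi_n$. In both cases, for any fixed $k^*$ and $C>0$,
$$
\liminf_n\pi_n(k^*\le K\le n^a)>0,\qquad \sum_{k>n^a}\pi_n(K=k)e^{Ck}\le e^{-3n}\ \text{ for large }n. \tag{1}
$$
For the second bound under (K2), take $r=C+4$, so that each term is at most $e^{-3n-k}$.

Write
$$
\Lambda_n(\theta)=\prod_{i\le n}f_\theta(Y_i|X_i),\qquad Z_n=\int\Lambda_n\,d\pi_n,\qquad \mathcal F_n=\{\theta:k\le n^a,\ |\theta|\le n\}.
$$
The posterior is $\pi_n(d\theta|D_n)=\Lambda_n(\theta)\pi_n(d\theta)/Z_n$. Let $T_n(\theta)$ be the product of the three smallest factors of $\Lambda_n(\theta)$. Then $\Lambda_n\le T_n\le1$, and $T_n$ is at most the product of the factors of any three or fewer observations.

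### 2.3 Consistency

Let $\hat\mu_n$ be the posterior mean of $\mu_\theta$. Let $L_n$ be the error probability of the rule $I[\hat\mu_n(X)>1/2]$, averaged over $D_n$, and let $L^*=E\min\{\mu_0(X),1-\mu_0(X)\}$ be the Bayes error.

**Definition 1.** Inference is

* *D-consistent* if $\pi_n(\|\mu_\theta-\mu_0\|>\epsilon\,|D_n)\xrightarrow{P}0$ for all $\epsilon>0$;
* *R-consistent* if $\|\hat\mu_n-\mu_0\|\xrightarrow{P}0$;
* *C-consistent* if $L_n\to L^*$.

These are the three notions of Ge and Jiang. They define the first with the Hellinger distance $D_H$, which is equivalent because $\|\mu_\theta-\mu_0\|^2\le D_H^2\le2\|\mu_\theta-\mu_0\|$. D-consistency implies R-consistency by Jensen's inequality. R-consistency implies C-consistency because $L_n-L^*\le2E\|\hat\mu_n-\mu_0\|$ (Devroye, Györfi and Lugosi 1996, Theorem 2.2).

## 3 Results and Conditions

**Theorem 1** (*A sufficient condition*). Assume (K1) or (K2). If
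$$
t\,P(\ln|X|>t)\to0\quad\text{as }t\to\infty, \tag{2}
$$
then inference is D-, R- and C-consistent for every $\mu_0$.

**Remark 1.** Condition (2) holds whenever $E\ln(1+|X|)<\infty$. Suppose that $s=1$, $E|X|=\infty$, and $\mu_0$ is bounded away from 0 and 1. Lemma 4 below gives $\min_yf_\theta(y|x)\le C_\theta e^{-c_\theta|x|}$ with $c_\theta>0$ for almost every $\theta$. All Kullback–Leibler neighborhoods of the truth then have prior probability zero. Theorem 1 therefore covers cases, such as a Cauchy predictor, in which the usual approximation condition fails.

The main result shows that (2) cannot be weakened. The distribution constructed does not depend on the prior.

**Theorem 2** (*Two or more predictors*). Let $s\ge2$ and $0<\epsilon<1/4$. Let $G$ be positive and nonincreasing with $\limsup_{t\to\infty}tG(t)>0$. Let $Q_0$ be any law on $\mathbb R^s$ with a density and a finite first moment. There exist a measure $\nu$ with a density, of total mass $\eta<\epsilon$, satisfying
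$$
\nu(\ln|x|>t)\le G(t)\quad\text{for all }t>0,
$$
and a function $\mu_0\in\mathcal M$, with the following properties. For $Q=(1-\eta)Q_0+\nu$ we have $L^*<\epsilon$, and for every prior satisfying (K1) or (K2):

a) Inference is not C-consistent, hence neither R- nor D-consistent.

b) If $tG(t)\to\infty$, then $\liminf_nL_n\ge1/2-\epsilon$.

Take $Q_0$ uniform on the cube. For $s\ge2$, Theorems 1 and 2 show that the bound "$P(\ln|X|>t)\le G(t)$ for large $t$" guarantees consistency if and only if $tG(t)\to0$. Failure is also typical in the topological sense of Freedman (1965).

**Corollary 1.** Let $s\ge2$. Consider the laws of $(X,Y)$ for which $X$ has a density, with the total variation metric. On a dense $G_\delta$ set of these laws, R-consistency fails for every prior satisfying (K1) or (K2).

**Remark 2.** Under (K1), any posterior mode $\tilde\theta_n$ satisfies $\|\mu_{\tilde\theta_n}-\mu_0\|\xrightarrow{P}0$ for every $s$, $Q$ and $\mu_0$. The proof is in the Appendix.

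**Theorem 3** (*One predictor*). Let $s=1$ and $\omega(t)=t\min\{P(X>e^t),P(X<-e^t)\}$.

a) Under (K1), or under (K2) with $\lambda(1)=\lambda(2)=0$, inference is D-consistent for every $Q$ and $\mu_0$.

b) Under (K2) with $\lambda(1)+\lambda(2)>0$, inference is D-consistent for every $\mu_0$ if $\omega(t)\to0$. If $\omega(t)\not\to0$, R-consistency fails for some $\mu_0\in\mathcal M$.

c) Assume (K2) with $\lambda(1)\lambda(2)>0$, and $\omega(t)\to\infty$. Then $\pi_n(K\le2|D_n)\xrightarrow{P}1$ for every $\mu_0$ bounded away from 0 and 1. If $Q$ also has a density, then for each $\epsilon\in(0,1/4)$ some $\mu_0\in\mathcal M$ has $L^*<\epsilon$ and $\liminf_n L_n\ge1/2-\epsilon$.

**Remark 3.** The contracted geometric and Poisson priors of Ge and Jiang have $\lambda(1)\lambda(2)>0$. Let $W$ be standard Cauchy. With these priors, $X=\exp(W^3)$ gives consistency for every $\mu_0$, $X=\sinh W$ does not, and $X=\sinh(W^3)$ gives the collapse in part c).

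The proofs follow. The lemmas they use are stated in Section 4.

### 3.1 Proof of Theorem 1

**Proposition 1.** Suppose that sets $A_n$ and data-dependent numbers $\rho_n>0$ satisfy
$$
\int_{A_n}T_n\,d\pi_n\le e^{o(n)}\rho_n,\qquad\int_{A_n\setminus\mathcal F_n}T_n\,d\pi_n\le e^{-2n+o(n)}\rho_n. \tag{3}
$$
Then, for $0<\epsilon<1$,
$$
\pi_n(A_n\cap\{\|\mu_\theta-\mu_0\|>\epsilon\}\,|D_n)\le\frac{\rho_n}{Z_n}\exp\{-n(H+\epsilon^2)+o_P(n)\}.
$$

*Proof.* On the part of this set inside $\mathcal F_n$, Lemma 1 with $\tau=\epsilon^2/6$ gives $\Lambda_n\le T_n\exp\{-n(H+\epsilon^2)+o_P(n)\}$ uniformly. Outside $\mathcal F_n$, use $\Lambda_n\le T_n$ and $H+\epsilon^2<2$. □

By Lemma 5, (3) holds for the whole parameter space with $\rho_n=1$. Condition (2) gives $nP(\ln|X|>\gamma n)\to0$ for each $\gamma>0$, so $\ln(1+\max_i|X_i|)=o_P(n)$. Lemma 3a now gives $Z_n\ge e^{-nH-o_P(n)}$, and Proposition 1 yields D-consistency. □

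### 3.2 Proofs of Theorem 2 and Corollary 1

For positive integers $t_1\le t_2\le\cdots$ and $N_1<N_2<\cdots$, put
$$
z_m=e^{t_m}\{(-1)^me_1+e_2/N_m\},\qquad B_m=\{x:|x-z_m|\le1\}.
$$
Successive points lie in nearly opposite directions, and $\ln|x|\le t_m+1$ on $B_m$.

**Definition 2.** A sample of size $n$ is *trapped* if, for some such sequences and some $l\ge3$:

i. $t_{l-2}\ge n$, $N_{l-1}\ge n^2$ and $N_{l+1}\le n^5$;

ii. every $X_i$ satisfies $|X_i|\le n$ or lies in $B_1\cup\dots\cup B_{l+1}$;

iii. each of $B_{l-2},B_{l-1},B_l$ contains observations with both labels, and $B_{l+1}$ does not.

For large $n$, any sample from the unit cube can be made trapped by changing six observations. Define
$$
S_n=\{\theta\in\mathcal F_n:\max_j|v_{j1}|\le6/n\}.
$$
For $\theta\in S_n$, setting all $v_{j1}$ to zero changes each gate by a factor between $e^{-12|x_1|/n}$ and $e^{12|x_1|/n}$. Dominated convergence therefore gives, for every $Q$,
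$$
\sup_{\theta\in S_n}\ \inf_{\mu\in\mathcal V}\|\mu_\theta-\mu\|\to0. \tag{4}
$$

**Proposition 2.** Fix a constant $p\in(0,1)$ and put $\rho=e^{-t_l-t_{l-1}}$. Uniformly over trapped samples,
$$
Z_n\ge e^{-o(n)}\rho\prod_if_p(Y_i|X_i),\qquad\int T_n\,d\pi_n\le e^{o(n)}\rho,\qquad\int_{S_n^c}T_n\,d\pi_n\le e^{-n+o(n)}\rho. \tag{5}
$$
In particular, $\pi_n(S_n^c|D_n)\le e^{-n/4}$ for every trapped sample when $n$ is large.

*Proof.* The last claim follows from (5) with $p=1/2$, since $1-\ln2>1/4$.

*First bound.* Let $k\le n^a$. For $j\ge2$ require
$$
|u_j+2\ln n|\le1,\quad -2n^{-2}\le v_{j2}\le-n^{-2},\quad |v_{jh}|\le n^{-7}\ (h\ne2),\quad |\alpha_j|\le1,\quad\max_h|\beta_{jh}|\le1.
$$
Since $N_m\le n^5$, we have $v_j^Tz_m\le0$ for all $m\le l+1$. For large $n$ it follows that $v_j^TX_i\le1$, and hence $g_1(X_i)\ge1-e^2/n$, for every $i$.

For the first expert require $|\alpha_1-\psi^{-1}(p)|\le1/n$ and $|\beta_{1h}|\le n^{-2}$ for $h\ge3$. Restrict $(\beta_{11},\beta_{12})$ to the rectangle centered at zero with half-width $n^{-2}e^{-t_l}$ in the direction of $z_l$ and half-width $n^{-2}e^{-t_{l-1}}$ perpendicular to it. Then $|\beta_1|=O(n^{-2})$, and $|\beta_1^Tz_m|=O(n^{-2})$ for all $m\le l$. If $B_{l+1}$ contains observations, they share a label $y$, and we keep the half of the rectangle where $(2y-1)\beta_1^Tz_{l+1}\ge0$.

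Now $(2Y_i-1)\beta_1^TX_i\ge-O(1/n)$ for all $i$. Thus $f_\theta(Y_i|X_i)\ge\{1-O(1/n)\}f_p(Y_i|X_i)$. Given $k$, these requirements have prior probability at least $\rho\exp\{-O(n^a\ln^2n)\}$. Summing over $k$ and using (1) proves the first bound.

*Second bound.* We use the contrasts $w$ defined before Lemma 4. For $m\in\{l-2,l-1,l\}$, let $j_m$ maximize $v_j^Tz_m$. By Lemma 4, $B_m$ contains an observation whose likelihood factor is at most
$$
e^{5|\theta|}\sum_{w\sim j_m}e^{-|w^Tz_m|}. \tag{6}
$$
These three observations are distinct for large $n$. Indeed, the three centers have norm at least $e^n$ and their directions differ by at least a constant times $n^{-10}$, so the balls are disjoint.

Put $\zeta_m=(-1)^mN_me_1+e_2$ and $b_m=e^{t_m}/N_m\ge n^{-5}e^{t_m}$. Then $w^Tz_m=b_m\,w^T\zeta_m$, and $w^T\zeta_m$ is a linear form in $\theta$ with integer coefficient array $c_w\otimes\zeta_m$. The $\zeta_m$ are pairwise nonproportional, so any two such forms with different $m$ are linearly independent.

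Multiply (6) for $m=l-1,l$, extend the sums to all contrasts, and apply Lemma 5. This proves the second bound. It also gives $\int_{\mathcal F_n^c}T_n\,d\pi_n\le e^{-2n+o(n)}\rho$.

*Third bound.* It remains to integrate over $\mathcal F_n\setminus S_n$. Multiply all three bounds (6) and expand. Each term involves three forms $w_m^T\zeta_m$.

These forms are linearly independent unless the three contrasts coincide. To see this, note that a nontrivial relation $\sum_m\gamma_m\,c_{w_m}\otimes\zeta_m=0$ must have all $\gamma_m\ne0$. Pair its second factor with a nonzero vector of the $(e_1,e_2)$-plane orthogonal to one $\zeta_m$. The other two vectors $c_w$ are then proportional, so their contrasts coincide. This applies to each $m$.

By Lemma 5, the terms whose contrasts do not all coincide contribute at most $e^{o(n)}\rho e^{-t_{l-2}}\le e^{-n+o(n)}\rho$.

Consider a term with one common contrast $w$. We claim that on $\mathcal F_n\setminus S_n$,
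$$
|w^Tz_l|+|w^Tz_{l-1}|>2n. \tag{7}
$$
Suppose not, and put $j=j_l$. Either $j_{l-1}=j$ or $w=\pm(v_j-v_{j_{l-1}})$. In both cases $(v_{j'}-v_j)^Tz_m\le2n$ for every $j'$ and for $m=l-1,l$. The first coordinates of $z_{l-1}$ and $z_l$ have opposite signs, so for large $n$,
$$
|v_{j'1}-v_{j1}|\le|v_{j'2}-v_{j2}|/N_{l-1}+2ne^{-n}\le3/n .
$$
Since $v_1=0$, this forces $\theta\in S_n$, which proves (7).

By (7), such a term is at most $e^{-n}e^{15|\theta|}\exp(-|w^Tz_l|/2-|w^Tz_{l-1}|/2)$. By Lemma 5 these terms also contribute at most $e^{-n+o(n)}\rho$. □

Let $E_n$ be the event that the sample is trapped. By (4), Proposition 2 and the law of large numbers for $\sum_i\ln f_p(Y_i|X_i)$, conditions i–iii of Lemma 6 hold. For the laws $Q$ constructed below, take $\mu_0$ from that lemma. Then
$$
L_n\ge L^*+P(E_n)(1/2-\epsilon-L^*)-o(1). \tag{8}
$$
It remains to choose $\nu$. It will place a mass $\nu_m$ uniformly on each $B_m$. Note that $nQ_0(|x|>n)\to0$.

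*Construction when $tG(t)\to\infty$.* Choose nondecreasing integers $r_m\to\infty$ with $2\le r_m\le m+1$ and, for large $m$, $4r_m^4\le\inf_{t\ge2^m}tG(t)$. Put
$$
t_1=2,\qquad t_{m+1}=r_mt_m,\qquad N_m=t_m^2,\qquad \nu_m=1/t_{m-4}\quad(m\ge m_0),
$$
and $\nu_m=0$ for $m<m_0$. If $m_0$ is large, the total mass is below $\epsilon$, and for $m\ge m_0$,
$$
\sum_{m'\ge m}\nu_{m'}\le2\nu_m\le2r_m^4/t_m\le G(t_m+1).
$$
Applying this to the first $m\ge m_0$ with $t_m+1>t$ gives $\nu(\ln|x|>t)\le G(t)$.

Given a large $n$, choose $d$ with $\sqrt{t_{d-4}t_{d-3}}\le n<\sqrt{t_{d-3}t_{d-2}}$. Then $d=O(\ln n)$, and
$$
n\nu_d\ge r_{d-4}^{1/2}\to\infty,\qquad n\nu_{d+2}\le r_{d-3}^{-1/2}\to0,\qquad n\le t_{d-2}\le t_{d+2}=O(n\ln^6n).
$$
Recall that $\mu_0$ is bounded away from 0 and 1 on the balls. With probability tending to one, $B_{d-2},B_{d-1},B_d$ each contain both labels, no observation lies in a ball beyond $B_{d+1}$, and all observations from $Q_0$ have norm at most $n$. The sample is then trapped, with $l=d+1$ if $B_{d+1}$ contains both labels and $l=d$ otherwise. Hence $P(E_n)\to1$, and (8) proves both a) and b) in this case.

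*Construction in the remaining case.* There are $c>0$ and integers $n_j$ with $n_jG(n_j+1)\ge c$, $n_{j+1}\ge e^{n_j+1}$ and $c/n_1<\epsilon$. For $m=3j-2,3j-1,3j$ put
$$
t_m=n_j,\qquad N_m=n_j^2+m,\qquad\nu_m=c/(6n_j).
$$
The groups from the $j$th onward have total mass at most $c/n_j\le G(n_j+1)$. This gives the required bounds on $\nu$.

Let $n=n_j$. With probability tending to one, every observation outside the three balls of group $j$ has norm at most $n$. Each of the six combinations of one of these balls and a label has probability at least a constant times $1/n$. Splitting the sample into six blocks shows that all six occur with probability bounded away from zero. When both events hold, the sample is trapped with $l=3j$: in Definition 2 take $N_{l+1}=N_l+1$, and take $t_{l+1}$ so large that $B_{l+1}$ contains no observation. Thus $\limsup_nP(E_n)>0$, and (8) proves a). □

*Proof of Corollary 1.* The space is complete, and laws with bounded support are dense in it. If $P$ has joint density $\varphi(x,y)$, put
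$$
\Delta(P)=\inf_{\mu\in\mathcal V}\int|\mu_0-\mu|\,dQ=\inf_{\mu\in\mathcal V}\int|(1-\mu)\varphi(x,1)-\mu\,\varphi(x,0)|\,dx.
$$
This is continuous in $P$, so $\{\Delta>0\}$ is open. It is also dense. Given a law with bounded support, mix in a small uniform mass on a distant cube, on which $\mu_0$ follows the alternating pattern in $x_1$.

For each $N$, the set of $P$ with $P(E_n)>1/2$ for some $n\ge N$ is open. It is dense by the first construction above, applied with $G\equiv1$ to a law with bounded support, with $\mu_0=1/2$ on the added balls.

By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. For $P$ in it, Proposition 2 and (4) place $\hat\mu_n$ within $o(1)$ of $\mathcal V$ with probability above $1/2$ along a subsequence. Since $\Delta(P)>0$, R-consistency fails. □

### 3.3 Proof of Theorem 3

Order the observations by $X_i$, breaking ties by index. Let $y_+$ and $y_-$ be the labels of the last and the first. Put $\kappa=1$ if $y_+\ne y_-$ and $\kappa=2$ otherwise, and define
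$$
R_\pm=\max\big(\{1\}\cup\{\pm X_i:Y_i\ne y_\pm\}\big).
$$
All observations with $X_i>R_+$ have label $y_+$. If $R_+>1$, both labels occur in $[R_+,\infty)$. The corresponding statements hold on the left.

Let $j_+$ and $j_-$ be the experts with the largest and smallest gate slopes, which are almost surely unique. Put
$$
U_\pm=e^{2|\theta|}\sum_{w\sim j_\pm}e^{-R_\pm|w|}.
$$
If $R_+>1$, Lemma 4 gives an observation in $[R_+,\infty)$ whose factor is at most $U_+$. If $R_+=1$, then $U_+\ge1$. The left side is the same, so $T_n\le\min(U_+,U_-,U_+U_-)$. By Lemma 5,
$$
\text{(3) holds for the whole space with }\rho_n=1/\max(R_+,R_-). \tag{9}
$$

Now let $k\ge3$ and expand $U_+U_-$. Only one term uses the same contrast twice, namely $\pm(v_{j_+}-v_{j_-})$. Replacing its first occurrence by $\pm(v_{j_+}-v_j)$, for any third expert $j$, gives a larger term of the expansion. Hence $U_+U_-$ is at most twice the sum of the terms with distinct contrasts. Distinct contrasts are linearly independent, so by Lemma 5,
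$$
\text{(3) holds for }A_n=\{K\ge3\}\text{ with }\rho_n=1/(R_+R_-). \tag{10}
$$

*Consistency.* Proposition 1 and Lemma 3b give
$$
\begin{aligned}
\pi_n(\|\mu_\theta-\mu_0\|>\epsilon,\ K\ge3\,|D_n)&\le e^{-n\epsilon^2+o_P(n)},\\
\pi_n(\|\mu_\theta-\mu_0\|>\epsilon\,|D_n)&\le\min(R_+,R_-)\,e^{-n\epsilon^2+o_P(n)}.
\end{aligned}
$$
The first line proves a). For $\gamma>0$ we have $P\{\min(R_+,R_-)>e^{\gamma n}\}\le\omega(\gamma n)/\gamma$. The second line therefore proves the first assertion of b).

*Collapse.* For the rest of this proof let
$$
E_n=\{\min(R_+,R_-)\ge e^n,\ \lambda(\kappa)>0\},\qquad S_n=\mathcal F_n\cap\{K\le2\}.
$$
By (9), (10) and Lemma 3c with $p=1/2$,
$$
\pi_n(S_n^c|D_n)\le2^ne^{-n+o_P(n)}=o_P(1)\quad\text{on }E_n. \tag{11}
$$

Suppose $\omega(t)\not\to0$. Then $Q$ has unbounded support, so there are five disjoint intervals of positive mass. A function following the alternating pattern on them has positive distance from $\mathcal V$. By Lemma 2, so does some $\mu_0\in\mathcal M$.

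Along a subsequence, both $P(X>e^n)$ and $P(X<-e^n)$ exceed a constant times $1/n$. With probability bounded away from zero, each of these tails then contains at least two observations. Given the predictors, any prescribed labels for the two first and two last observations have probability bounded away from zero. Prescribe them so that each pair has both labels and $\lambda(\kappa)>0$. This shows that $\limsup_nP(E_n)>0$. On $E_n$, (11) places $\hat\mu_n$ within $o_P(1)$ of $\mathcal V$, which proves b).

Under the assumptions of c), each of the four events $\{\pm X>e^n,\,Y=y\}$ has probability at least a constant times $\omega(n)/n$. Hence $P(E_n)\to1$, and (11) gives the first assertion. The second follows from Lemma 6, whose conditions hold by (9), (11) and Lemma 3c. □

## 4 Lemmas Used for Proving the Theorems

**Lemma 1** (*for the likelihood*). For $0<\tau<1$ let $M_\tau(\mu)=E\ln(f_\mu+\tau)$. Uniformly over $\mathcal F_n$,
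$$
\Lambda_n(\theta)\le T_n(\theta)\exp\{nM_\tau(\mu_\theta)+o_P(n)\}.
$$
Moreover, $M_\tau(\mu)\le-H-2\|\mu-\mu_0\|^2+6\tau$ for every $\mu$.

**Lemma 2** (*for approximation*). For any $Q$, $\mu_0$ and $\gamma>0$, there is $\mu^*\in\mathcal M$ with $\|\mu^*-\mu_0\|<\gamma$ and $E\ln f_{\mu^*}>-H-\gamma$. It can be chosen with a set $J$ of $2s$ experts, $1\notin J$, such that all other gate slopes lie in the interior of the convex hull of $\{v_j^*:j\in J\}$.

**Lemma 3** (*for the marginal likelihood*). For any $Q$ and $\mu_0$, with $R_\pm$ and $\kappa$ as in Section 3.3:

a) $Z_n\ge e^{-nH-o_P(n)}(1+\max_i|X_i|)^{-2s^2}$.

b) If $s=1$, then $Z_n\ge e^{-nH-o_P(n)}/(R_+R_-)$.

c) If $s=1$, (K2) holds and $p\in(0,1)$, then $Z_n\ge\lambda(\kappa)\exp\{nE\ln f_p-o_P(n)\}/\max(R_+,R_-)$.

A *contrast* is one of the vectors $\beta_j$ or $v_j-v_{j'}$ with $j>j'$, viewed as a linear function of $\theta$. There are at most $k^2$ contrasts. We write $w\sim j$ if the index $j$ appears in $w$. Each contrast is a combination of $\beta_1,\dots,\beta_k,v_2,\dots,v_k$ with a nonzero integer coefficient vector $c_w$. Distinct contrasts have nonproportional coefficient vectors.

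**Lemma 4** (*for a remote observation*). If $j$ maximizes $v_j^Tz$ and $(2y-1)\beta_j^Tz\le0$, then
$$
f_\theta(y|z)\le e^{2|\theta|}\sum_{w\sim j}e^{-|w^Tz|}.
$$
Also, $f_\theta(y|x)\le e^{3|\theta|}f_\theta(y|z)$ whenever $|x-z|\le1$.

**Lemma 5** (*for Occam factors*). Let $0\le r\le3$ and $b_1,\dots,b_r>0$. For each $k$, take at most $k^6$ tuples $(\ell_1,\dots,\ell_r)$, each consisting of linearly independent linear forms in $\theta$ with integer coefficients. Summing over these tuples, put
$$
U(\theta)=e^{15|\theta|}\sum\exp\Big(-\sum_{m=1}^rb_m|\ell_m(\theta)|\Big).
$$
For large $n$, uniformly in the $b_m$ and the tuples,
$$
\int U\,d\pi_n\le\frac{e^{O(n^a)}}{b_1\cdots b_r},\qquad\int_{\mathcal F_n^c}U\,d\pi_n\le\frac{e^{-2n}}{b_1\cdots b_r}.
$$
The case $r=0$ gives $\pi_n(\mathcal F_n^c)\le e^{-2n}$.

**Lemma 6** (*for classification error*). Let $Q$ have a density, let $0<\epsilon<1/4$, and put $p=(1+\epsilon)/2$. There is $\mu_0\in\mathcal M$, depending only on $Q$ and $\epsilon$, with $L^*<\epsilon$ and the following property. Suppose that nonrandom sets $S_n\subseteq\mathcal F_n$ and events $E_n$ satisfy:

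i. $\sup_{\theta\in S_n}\inf_{\mu\in\mathcal V}\|\mu_\theta-\mu\|\to0$;

ii. $\pi_n(S_n^c|D_n)\le o_P(1)$ on $E_n$;

iii. $Z_n\ge\exp\{nE\ln f_p-o_P(n)\}\int T_n\,d\pi_n$ on $E_n$.

Then $L_n\ge L^*+P(E_n)(1/2-\epsilon-L^*)-o(1)$.

## 5 Conclusions

The compactness assumption of Ge and Jiang can be replaced by (2), which is weaker than a logarithmic moment. For $s\ge2$ this is the limit among upper bounds on the tail, and no choice of $K$ allowed by their theorems gives universal consistency. For $s=1$ the only obstruction is the presence of the two smallest models in the prior.

The counterexamples need extremely heavy tails, as Theorem 1 shows they must. That theorem also supplies a remedy: after a bounded one-to-one transformation of the predictors, such as the coordinatewise arctangent, the procedure is universally consistent. For $s\ge2$ we have not characterized the individual laws $Q$ that give consistency. The proofs suggest that such a characterization must involve the directions of the remote observations as well as their sizes.

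## Appendix: Secondary Propositions and Proofs

**Proposition 3.** Let $\mu^*$ take values in $[c,1-c]$, with $c>0$, and let $\mathcal G_n$ be data-dependent parameter sets. Suppose that every $\theta\in\mathcal G_n$ satisfies $f_\theta(Y_i|X_i)\ge c$ for all $i$. Suppose also that, for each $A$, every $\theta\in\mathcal G_n$ satisfies $\sup_{|x|\le A}|\mu_\theta-\mu^*|\le\delta_n(A)$, where $\delta_n(A)\to0$ is nonrandom. Then $\Lambda_n\ge\exp\{nE\ln f_{\mu^*}-o_P(n)\}$ uniformly on $\mathcal G_n$.

*Proof.* On $\mathcal G_n$,
$$
\ln\Lambda_n\ge\sum_i\ln f_{\mu^*}(Y_i|X_i)-n\delta_n(A)/c-\ln(1/c)\,\#\{i:|X_i|>A\}.
$$
Apply the law of large numbers and let $A\to\infty$. □

**Proof of Lemma 1.** We have $\Lambda_n/T_n\le\tau^{-3}\prod_i\{f_\theta(Y_i|X_i)+\tau\}$. It thus suffices to prove a uniform law of large numbers over $\mathcal F_n$ for the functions $\ln(f_\theta+\tau)$, which take values in $[\ln\tau,\ln2]$.

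For $|x|\le n$, each partial derivative of $\mu_\theta(x)$ in $\theta$ is at most $n$ in absolute value. Rounding the coordinates of $\theta$ to multiples of $n^{-3}$ therefore changes $\ln(f_\theta+\tau)$ by $o(1)$ there. The set $|x|>n$ has probability $o(1)$ and empirical frequency $o_P(1)$. There are only $\exp\{O(n^a\ln n)\}$ rounded parameters, so Hoeffding's inequality and a union bound prove the first claim.

For the second, put $\tilde\mu=(\mu+\tau)/(1+2\tau)$. Then $f_\mu+\tau=(1+2\tau)f_{\tilde\mu}$, and Pinsker's inequality gives $M_\tau(\mu)\le2\tau-H-2\|\tilde\mu-\mu_0\|^2$. Since $|\tilde\mu-\mu|\le\tau$, we have $\|\mu-\mu_0\|^2\le\|\tilde\mu-\mu_0\|^2+2\tau$. □

**Proof of Lemma 2.** Clip $\mu_0$ to $[\tau,1-\tau]$. This moves it by at most $\tau$ and lowers the expected log-likelihood by at most $-\ln(1-\tau)$. Among functions with values in $[\tau,1-\tau]$, the map $\mu\mapsto E\ln f_\mu$ is continuous in $L_2(Q)$, and continuous functions are dense. It therefore suffices to approximate such a continuous function $\phi$, uniformly on a given large ball, by a mixture with values in the same interval.

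We use the familiar normal-kernel gates (see, e.g., Norets 2010). Choose finitely many centers $\xi_j$, with $\xi_1=0$, that are $\delta$-dense in the ball. Add the $2s$ centers $\pm Me_h$, which form $J$, with $M$ so large that the others are interior to their convex hull. Put
$$
\psi(\alpha_j^*)=\phi(\xi_j),\qquad\beta_j^*=0,\qquad u_j^*=-b|\xi_j|^2/2,\qquad v_j^*=b\xi_j.
$$
Then $g_j(x)\propto e^{-b|x-\xi_j|^2/2}$. For $x$ in the ball, a center farther than $2\delta$ from $x$ has weight at most $e^{-3b\delta^2/2}$. Take $\delta$ small and then $b$ large. □

**Proof of Lemma 3a and 3b.** Fix $\gamma>0$ and take $\mu^*$ from Lemma 2, with $k^*$ experts. For $k^*\le k\le n^a$, append $k-k^*$ experts with $u_j=-2\ln n$ and all other parameters zero. Call the resulting parameter $\theta_{n,k}$.

Consider the box of half-width $1/n$ about $\theta_{n,k}$. The appended experts have total weight $O(1/n)$ on bounded sets. Hence $\mu_\theta\to\mu^*$ uniformly on bounded sets and over these boxes.

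For large $n$, every $\theta$ in the box and every $x$, some $j(x)\in J$ maximizes $v_j^Tx$. This follows from the convex hull property, since the appended slopes are near $v_1^*=0$. Consequently
$$
g_{j(x)}(x)\ge g_{j(x)}(0)\ge c_1>0,
$$
with $c_1$ independent of $n$ and $k$. Proposition 3 thus applies to any subset of the boxes on which $(2Y_i-1)\beta_{j(X_i)}^TX_i\ge-1$ for all $i$.

For a), ensure this by requiring $|\beta_{jh}|\le1/\{n(1+\max_i|X_i|)\}$ for the $2s^2$ coordinates with $j\in J$. For b), $J=\{j_+,j_-\}$, and we may take $j(x)=j_+$ for $x\ge0$ and $j(x)=j_-$ for $x<0$. It is then enough to require
$$
0\le(2y_+-1)\beta_{j_+}\le\frac1{nR_+},\qquad0\le-(2y_--1)\beta_{j_-}\le\frac1{nR_-}.
$$
Given $k$, these subsets have prior probability at least $\exp\{-O(n^a\ln^2n)\}$ times $(1+\max_i|X_i|)^{-2s^2}$ and $1/(R_+R_-)$, respectively. Sum over $k$ using (1), and let $\gamma\to0$. □

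**Proof of Lemma 3c.** Put $R=\max(R_+,R_-)$ and $\varsigma=2y_+-1$. Use $\kappa$ experts, each with $|\alpha_j-\psi^{-1}(p)|\le1/n$.

If $\kappa=1$, require $0\le\varsigma\beta_1\le1/(nR)$. Then $(2Y_i-1)\beta_1X_i\ge-1$ for all $i$.

If $\kappa=2$, require
$$
|u_2|\le1,\qquad0\le v_2\le1/R,\qquad0\le\varsigma\beta_2\le1/n,\qquad0\le-\varsigma\beta_1\le1/n.
$$
Each observation then has an expert $j$ with $g_j(X_i)\ge\psi(-2)$ and $(2Y_i-1)\beta_jX_i\ge0$. For $X_i>R$ take $j=2$, and for $X_i<-R$ take $j=1$. In between, both gates are at least $\psi(-2)$ and the two slopes have opposite signs.

In either case Proposition 3 applies with $\mu^*=p$, and the prior probability of the set is at least a constant times $\lambda(\kappa)n^{-4}/R$. □

**Proof of Lemma 4.** We have
$$
f_\theta(y|z)\le\psi\{(2y-1)(\alpha_j+\beta_j^Tz)\}+\sum_{j'\ne j}g_{j'}(z).
$$
The first claim follows from $\psi(t)\le e^t$ and $g_{j'}(z)\le\exp\{u_{j'}-u_j-|(v_j-v_{j'})^Tz|\}$. For the second, the logarithm of each of the $k$ summands of $f_\theta(y|x)$ has gradient in $x$ of norm at most $3|\theta|$. □

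**Proof of Lemma 5.** Let $d_k=(s+1)(2k-1)$. We have $e^{15|\theta|+|\theta|^2/(8\sigma^2)}\le Ce^{|\theta|^2/(4\sigma^2)}$. Multiplying the $N(0,\sigma^2I)$ density by $e^{|\theta|^2/(4\sigma^2)}$ gives $2^{d_k/2}$ times the $N(0,2\sigma^2I)$ density.

The Gram determinant of a tuple is a positive integer. Under $N(0,2\sigma^2I)$, the tuple therefore has a joint density bounded by a constant depending only on $\sigma$. Since $\int e^{-b|t|}dt=2/b$, it follows that
$$
\int U(\theta)\,e^{|\theta|^2/(8\sigma^2)}\,\pi_n(d\theta|K=k)\le\frac{e^{C'k}}{b_1\cdots b_r},
$$
where $C'$ depends only on $s$ and $\sigma$. Apart from the factor $1/(b_1\cdots b_r)$, the region $k\le n^a$ contributes at most $e^{C'n^a}$ to $\int U\,d\pi_n$. Its part with $|\theta|>n$ contributes at most $e^{C'n^a-n^2/(8\sigma^2)}$. The region $k>n^a$ contributes at most $e^{-3n}$, by (1). □

**Proof of Lemma 6.** Put $\tau=\epsilon^3/50$ and $\Gamma(u)=\ln\{(u+\tau)/(1-u+\tau)\}$, which is bounded and Lipschitz on $[0,1]$. Let $\chi_N(x)$ be the indicator that the fractional part of $Nx_1$ is below $p$. We claim that
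$$
\sup_{\mu\in\mathcal V}\Big|\int(\chi_N-p)\,\Gamma(\mu)\,dQ\Big|\to0\quad\text{as }N\to\infty.
$$
By $L_1$ approximation, it suffices to prove this with the density of $Q$ replaced by a compactly supported $C^1$ function $\varphi$. On lines parallel to $e_1$, the function $\varphi\,\Gamma(\mu)$ has uniformly bounded variation, while $\chi_N-p$ has a primitive bounded by $1/N$. Integration by parts gives $O(1/N)$, which proves the claim. The same argument gives $\int(\chi_N-p)\,dQ\to0$.

Fix a large $N$. By Lemma 2, choose $\mu_0\in\mathcal M$ so close to $\chi_N$ that $L^*\le\|\mu_0-\chi_N\|<\epsilon$ and
$$
\sup_{\mu\in\mathcal V}\Big|\int(\mu_0-p)\,\Gamma(\mu)\,dQ\Big|\le\tau,\qquad\Big|\int(\mu_0-p)\,dQ\Big|\le\tau/2.
$$
Let $H_p=-p\ln p-(1-p)\ln(1-p)$. Since $0<\ln\{p/(1-p)\}<2$, we have $E\ln f_p\ge-H_p-\tau$. Next,
$$
M_\tau(\mu)=\int\{p\ln(\mu+\tau)+(1-p)\ln(1-\mu+\tau)\}\,dQ+\int(\mu_0-p)\,\Gamma(\mu)\,dQ.
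$$
Bound the first integral by Lemma 1, applied with the constant $p$ in place of $\mu_0$. For $\mu\in\mathcal V$ this gives
$$
M_\tau(\mu)\le E\ln f_p-2\|\mu-p\|^2+8\tau.
$$
Both sides are Lipschitz in $\mu$ for $\|\cdot\|$. By condition i, the inequality therefore holds for all $\mu_\theta$ with $\theta\in S_n$ and large $n$, with $9\tau$ in place of $8\tau$.

By Lemma 1 and condition iii, on $E_n$ the set $S_n\cap\{\|\mu_\theta-p\|^2>5\tau\}$ has posterior probability at most $e^{-n\tau+o_P(n)}$. Condition ii and Jensen's inequality then give $\|\hat\mu_n-p\|^2\le5\tau+o_P(1)$ on $E_n$. By Chebyshev's inequality, the error probability given $D_n$ is there at least
$$
P(Y=0)-Q(\hat\mu_n\le1/2)\ \ge\ \frac{1-\epsilon}2-\frac\tau2-\frac{20\tau}{\epsilon^2}-o_P(1)\ \ge\ \frac12-\epsilon-o_P(1).
$$
Off $E_n$ it is at least $L^*$. Taking expectations completes the proof. □

**Proof of Remark 2.** The mode maximizes $\Lambda_n(\theta)e^{-|\theta|^2/(2\sigma^2)}$ over $k_n$-expert parameters. Fix $0<\epsilon<1$ and $0<\gamma<\epsilon^2$. At the parameter $\theta_{n,k_n}$ from the proof of Lemma 3, this criterion is at least $e^{-n(H+\gamma)-o_P(n)}$. Outside $\mathcal F_n$ it is at most $e^{-n^2/(2\sigma^2)}$. On $\mathcal F_n\cap\{\|\mu_\theta-\mu_0\|>\epsilon\}$ it is at most $e^{-n(H+\epsilon^2)+o_P(n)}$, by Lemma 1. With probability tending to one, the mode lies in neither set. □

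## References

Bariletto, N., Nguyen, H., Ho, N. and Rinaldo, A. (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics* **27**, 536–561.

Bartlett, M. S. (1957). A comment on D. V. Lindley's statistical paradox. *Biometrika* **44**, 533–534.

Coram, M. and Lalley, S. P. (2006). Consistency of Bayes estimators of a binary regression function. *Annals of Statistics* **34**, 1233–1269.

Croux, C., Flandre, C. and Haesbroeck, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. *Statistics and Probability Letters* **60**, 377–386.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Diaconis, P. and Freedman, D. A. (1993). Nonparametric binary regression: a Bayesian approach. *Annals of Statistics* **21**, 2108–2137.

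Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* **36**, 454–456.

Ge, Y. and Jiang, W. (2006). On consistency of Bayesian inference with mixtures of logistic regression. *Neural Computation* **18**, 224–243.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* **66**, 119–149.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation* **3**, 79–87.

Jiang, W. and Tanner, M. A. (1999). Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. *Annals of Statistics* **27**, 987–1011.

Lee, H. K. H. (2000). Consistency of posterior distributions for neural networks. *Neural Networks* **13**, 629–642.

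MacKay, D. J. C. (1992). Bayesian interpolation. *Neural Computation* **4**, 415–447.

Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. *Annals of Statistics* **38**, 1733–1766.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* **33**, 980–1012.

Pia, I. and Vanhatalo, J. (2026). On asymptotic outlier rejection in Bayesian mixed Poisson regression models under extreme target and covariate values. arXiv:2606.00231.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **4**, 10–26.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* **5**, 595–620.
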